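\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\loss}{\mathcal{L}_m}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{The asymptotic minimax risk over $\ell_q$-balls\\ after $T$ passes over a standard Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal gradient methods are known to converge linearly, up to the statistical precision, when the true parameter lies in an $\ell_q$-ball. We determine how many iterations are really needed in linear regression with standard Gaussian design and noise, $m$ samples and $n\ge m$ covariates. We find, up to a factor $1+o(1)$ and uniformly in $T$, the minimax risk among all estimators that make $T$ passes, each consisting of one product with the design matrix and one with its transpose. The parameter set is an $\ell_q$-ball with $0<q<2$, possibly intersected with an $\ell_1$ side constraint. We assume that the radii are at least one, that the unrestricted minimax rate tends to zero, and that the effective sparsity is at most $n^{1-c}$. For a single ball of radius $R_q$, and $\theta=1-q/2$, the risk has order
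\[
R_q\Big(\frac{\log n}{m}\Big)^{\theta}+R_q^{2/q}\Big(\frac{\log n}{m}\Big)^{\theta+\theta^2+\dots+\theta^T}.
\]
Proximal gradient with the Lasso, SCAD or MCP regularizer and a data-driven regularization parameter comes within any fixed factor greater than one of the optimal risk. Hence $O(\log\log(m/\log n))$ passes give the unrestricted minimax risk. When that risk vanishes slowly, this many passes are necessary even for consistency.
\end{abstract}

\section{Introduction}

A high-dimensional estimator is judged by its accuracy and by the work needed to compute it. When the parameter lies in an $\ell_q$-ball, an assumption known as soft sparsity, the first question is well understood. \citet{DJ} found the sharp minimax risk in the Gaussian sequence model. \citet{RWY} showed that the minimax rate in regression with $m$ samples and $n$ covariates is $R_q(\log n/m)^{1-q/2}$, and \citet{DJMM} computed the minimax error of the Lasso in the proportional regime.

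On the computational side, \citet{ANW} proved that gradient methods for convex regularized $M$-estimators converge linearly up to the statistical precision. \citet{LW} and \citet{WLZ} treated nonconvex regularizers such as SCAD and MCP under exact sparsity. \citet{Li} carried the nonconvex theory over to $\ell_q$-balls with $q\le1$. They split the regularizer into the $\ell_1$-norm and a concave part, and imposed a side constraint $\|\beta\|_1\le r$ with $r\lesssim\sqrt{m/\log n}$. They obtained the minimax rate for all stationary points, and linear convergence of proximal gradient from a point at bounded distance from the optimum. For exactly sparse vectors, \citet{Nd} reached the sharp minimax constant by thresholding at geometrically decreasing levels.

These convergence results are upper bounds. From the origin, a fixed contraction factor leads to a number of iterations of order $\log(m/\log n)$, and the results do not say whether this can be reduced. The closest lower bounds are those of \citet{CMW} and \citet{MW}. They show that each iteration of a first-order method is worth at most one observation of the parameter in Gaussian noise, whose variance is set by the current error. Their setting has $m$ proportional to $n$, a fixed law for the coordinates, Lipschitz updates and a fixed number of iterations. It does not cover the hardest vectors of an $\ell_q$-ball, which turn out to have a growing number of widely separated scales. Arbitrary adaptive matrix--vector products were treated by \citet{SER} and \citet{BHSW}, for eigenvalue problems and least squares without sparsity.

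The purpose of this paper is to find the best accuracy available after $T$ iterations when the design and the noise are standard Gaussian, under the scaling of Assumption~\ref{as}. There are three contributions. First, we prove a lower bound for all methods that access the design through $T$ passes, with no restriction on the computation between products (Theorem~\ref{th:low}). Second, we match it, including the constant, by the iteration of \citet{Li} with unit step size, a data-driven regularization parameter and no intermediate projection (Theorem~\ref{th:up}). Third, we evaluate the answer. Linear convergence can be improved to a doubly logarithmic number of passes, and in general no further. On the parameter sets of \citet{Li} the worst-case number is $(1+o(1))\log_2\log(m/\log n)$ for every $q\in(0,1]$. The constant is not the one obtained by iterating the minimax denoising risk, because all iterations share one $\ell_q$ budget.

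Section~\ref{sec:setup} formulates the problem, and Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:cons} derives explicit formulas and Section~\ref{sec:concl} concludes. Three lemmas are proved in the Appendix.

We use the following notation. Write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. The coordinate vectors are $\mathbf e_j$, and $\xi_J$ is the restriction of $\xi$ to $J$. The orthogonal projections onto a subspace $U$ and its complement are $\Pi_U$ and $\Pi_U^\perp$. Limits are taken as $m\to\infty$, and inequalities are claimed for large $m$. The positive constants $c,C,C_1$ depend only on the fixed quantities $\I$, $c_0$ and $\epsilon$ introduced below. We write $a\asymp b$ if $c\le a/b\le C$, and $a\sim b$ if $a/b\to1$.

\section{Problem setup}\label{sec:setup}

\subsection{Linear regression under soft sparsity}

We observe
\begin{equation}\label{model}
y=X\beta^*+\eta,
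\end{equation}
where all entries of $X\in\R^{m\times n}$ and $\eta\in\R^m$ are independent $N(0,1)$ variables. Let $\B_p(R)=\{\beta:\sum_j|\beta_j|^p\le R\}$. For a fixed finite set $\I\subset(0,2)$ with smallest element $q$, the parameter space is
\[
\Theta=\bigcap_{p\in\I}\B_p(R_p).
\]
The choice $\I=\{q\}$ gives an $\ell_q$-ball. The choice $\I=\{q,1\}$ with $R_1=r$ adds the side constraint of \citet{Li}. Put
\[
\theta=1-\frac q2,\qquad \tau=\frac{2\log n}{m},\qquad \nu_p=R_p\tau^{1-p/2},\qquad \nu=\min_{p\in\I}\nu_p .
\]
Thus $\nu$ is the usual minimax rate and $\nu/\tau$ is the effective sparsity.

\begin{Assumption}\label{as}
We have $m\le n$, $R_p\ge1$ for all $p\in\I$, $\nu\to0$, and $\nu/\tau\le n^{1-c_0}$ for a fixed $c_0\in(0,1)$.
\end{Assumption}

This assumption is in force throughout.

\subsection{Estimators with $T$ passes}

A \emph{$T$-pass estimator} is given $y$. In pass $t=1,\dots,T$ it chooses $u_t\in\R^n$ and receives $Xu_t$; it then chooses $w_t\in\R^m$ and receives $X^\top w_t$. Finally it outputs $\hat\beta$. Every choice is an arbitrary measurable function of what has been received and of independent randomness. For $T=\infty$ we allow any function of $(X,y)$. Define
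\[
\M_T=\inf_{T\text{-pass }\hat\beta}\ \sup_{\beta^*\in\Theta}\EE\|\hat\beta-\beta^*\|_2^2 .
\]
One pass evaluates the loss $\loss(\beta)=\|y-X\beta\|_2^2/(2m)$ and its gradient. The class therefore contains $T$ steps of proximal gradient from the origin, for every regularizer, decomposition, side constraint and step size. It also contains accelerated methods and approximate message passing.

\subsection{The benchmark risk}

For $s>0$ define
\[
\kappa(s)=\min_{p\in\I}R_p(\tau s)^{-p/2},\qquad f(s)=\tau s\,\kappa(s)=\min_{p\in\I}\nu_ps^{1-p/2},\qquad \chi(s)=1-\frac{\log\kappa(s)}{\log n}.
\]
A vector of $\Theta$ can have about $\kappa(s)$ entries of size $\sqrt{\tau s}$, and their squares sum to about $f(s)$. Let
\[
D_0=\min_{p\in\I}R_p^{2/p},\qquad D_t=f(D_{t-1}),\qquad \chi_t=\chi(1\vee D_{t-1}).
\]
An \emph{allocation} is an array $a_{t,p}\ge0$ with $\sum_{t=0}^Ta_{t,p}\le1$ for every $p\in\I$. It determines the sequence
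\begin{equation}\label{rec}
E_0=\min_p(a_{0,p}R_p)^{2/p},\qquad E_t=G_t(E_{t-1}),\qquad G_t(x)=\min_p a_{t,p}\nu_p\{\chi_t(1+x)\}^{1-p/2}.
\end{equation}
Let $V_T$ be the maximum of $E_T$ over all allocations, and let $V_\infty=f(\chi(1))$. We shall prove that $\M_T\sim V_T$.

The following facts come directly from the definitions and Assumption~\ref{as}. For $\gamma\ge1$,
\begin{equation}\label{scale}
f(1)=\nu,\qquad f(s)\le f(\gamma s)\le\gamma^\theta f(s),\qquad \gamma^{q/2}\le\frac{\kappa(s)}{\kappa(\gamma s)}\le\gamma .
\end{equation}
Moreover,
\begin{equation}\label{sizes}
\frac1m\le\tau\le\nu,\qquad 1\vee D_t\le D_0\le\tau^{-2/q},\qquad \kappa(2D_0)\ge(2\tau)^{-q/2},\qquad c_0\le\chi(1)\le\chi_t\le1 .
\end{equation}
For $\beta\in\Theta$ and $\lambda>0$,
\begin{equation}\label{ball}
\|\beta\|_2^2\le D_0,\qquad \#\{j:|\beta_j|>\lambda\}\le\kappa(\lambda^2/\tau),\qquad \sum_j\min\{\beta_j^2,\lambda^2\}\le f(\lambda^2/\tau).
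\end{equation}

\section{Main results}\label{sec:main}

We first show that constant factors do not accumulate along the recursion. This is what makes the results uniform in $T$.

\begin{Lemma}\label{le:rec}
Let $\gamma\ge1$ be fixed, let $0<b\le1$, and let $x_0,\dots,x_T\ge0$ with $T\ge1$.
\begin{enumerate}
\item[(i)] If $1+x_0\le\gamma^{2/q}(1+E_0)$ and $x_t\le\gamma G_t(x_{t-1})$ for $t\ge1$, then $x_T\le\gamma^{2/q}E_T$. The same holds with the inequalities reversed and $\gamma$ replaced by $1/\gamma$.
\item[(ii)] If $x_0\le D_0$ and $x_t\le\gamma f(1+x_{t-1})$ for $t\ge1$, then $x_t\le(2\gamma)^{2/q}(\nu\vee D_t)$. If $x_0\ge b^{2/q}D_0$ and $x_t\ge bf(x_{t-1})$ for $t\ge1$, then $x_t\ge b^{2/q}D_t$.
\item[(iii)] We have $V_T\ge V_\infty\asymp\nu$ and $V_T\asymp\nu+D_T$. If $D_{T-1}\to0$, and in particular if $T>\log(1/\tau)$, then $V_T\sim V_\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
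If $1+x\le A(1+x')$ with $A\ge1$, then $G_t(x)\le A^\theta G_t(x')$. Since $1+2\theta/q=2/q$, part (i) follows by induction. The second claim of (ii) follows in the same way from \eqref{scale}. For the first, put $A=(2\gamma)^{2/q}$, so that $A\nu\le1$. The induction hypothesis gives $1+x_{t-1}\le2(1\vee AD_{t-1})$. Hence $x_t\le2\gamma A^\theta(\nu\vee D_t)=A(\nu\vee D_t)$.

For (iii), the choice $a_{T,p}=1$ gives $V_T\ge V_\infty\asymp\nu$, and (ii) gives $V_T\le C(\nu+D_T)$. Next take $a_{t,p}=2^{t-T-1}$ and put $b_t=c_02^{t-T-1}$. Then $E_0\ge b_0^{2/q}D_0$ and $E_t\ge b_tf(E_{t-1})$, so
\[
E_T/D_T\ge\prod_{t=0}^Tb_t^{(2/q)\theta^{T-t}}\ge c .
\]
If $D_{T-1}\to0$, then $\chi_T=\chi(1)$, and $E_{T-1}\to0$ uniformly over allocations by (ii). Thus $V_T\sim V_\infty$. Finally, $D_t\le\nu(1\vee D_{t-1})^\theta$ gives $D_{T-1}\le\nu D_0^{\theta^{T-1}}$ for $T\ge2$. This tends to zero when $T>\log(1/\tau)$.
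\end{proof}

\subsection{Statistical results}

\begin{Theorem}\label{th:low}
Consider the model \eqref{model} under Assumption~\ref{as}. Fix $\delta>0$ and let $T\in\{1,2,\dots,\infty\}$ depend arbitrarily on $m$. There is a prior on $\Theta$ under which, uniformly over all $T$-pass estimators,
\[
\PP\big(\|\hat\beta-\beta^*\|_2^2\ge(1-\delta)V_T\big)\to1 .
\]
In particular, $\M_T\ge(1-o(1))V_T$.
\end{Theorem}

\begin{Remark}
(i) The prior is supported on permutations of one vector. The bound therefore survives oracle tuning that uses the sorted entries of $\beta^*$, such as the radius $r=1.1\|\beta^*\|_1$ in the experiments of \citet{Li}.

(ii) The lower bound also holds in the additive errors-in-variables model, where passes are made over $X+W$ and $W$ is independent noise with a known law. Indeed, an estimator can generate $W$ itself. We do not claim that the bound is sharp in that model.
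\end{Remark}

The proof uses two lemmas, whose proofs are in the Appendix. We may condition on the randomness of the estimator. By Gram--Schmidt orthogonalization we may also take $u_1,u_2,\dots$ orthonormal, and likewise $w_1,w_2,\dots$, replacing redundant queries by new ones. Put $U_t=\operatorname{span}(u_1,\dots,u_t)$. The \emph{transcript} $\mathcal T_t$ consists of $y$ and the answers in the first $t$ passes.

The first lemma compares the transcript with one observation in Gaussian noise. It is a nonasymptotic form of the principle of \citet{CMW}.

\begin{Lemma}\label{le:sim}
Fix a deterministic estimator, $1\le t<m$, $1\le s\le M$ and $\epsilon\in(0,1)$. Put $\varrho=(1+\epsilon)\sqrt{m/s}$. There is a randomized map, which sends a vector of $\R^n$ to a transcript or to a failure symbol, with the following property. Let $\mathbb Q_\beta$ be the law of its output on the input $\beta+Z/\varrho$, where $Z\sim N(0,I_n)$. For every $\beta$ with $1+\|\beta\|_2^2\le M$ and every measurable set $\mathcal A$ of transcripts,
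\[
\PP_\beta\big(\mathcal T_t\in\mathcal A,\ 1+\dist(\beta,U_t)^2\ge s\big)\le(5nM)^{(2t+2)^2}\,\mathbb Q_\beta(\mathcal A)+2e^{-\epsilon^2m/2}.
\]
\end{Lemma}

The large factor is absorbed by an exponentially strong bound for denoising. A \emph{$(k,N,h)$-layer} is a random vector made of $k$ independent blocks of length $N$. Each block has the entry $h$ at a uniformly random position and zeros elsewhere. Single layers are the classical least favourable priors of sparse estimation; see, e.g., \citet{SC}.

\begin{Lemma}\label{le:layer}
Let $\epsilon\in(0,1/10)$, let $b$ be a $(k,N,h)$-layer, and suppose that $h^2\varrho^2\le2(1-3\epsilon)\log N$. Let $U$ be a random subspace of $\R^{kN}$ of dimension at most $\epsilon N^\epsilon/4$, and put
\[
\mathcal B=\{\dist(b,U)^2<(1-\epsilon)\|b\|_2^2\}.
\]
\begin{enumerate}
\item[(i)] If $U$ is a function of $b+Z/\varrho$ and independent randomness, with $Z$ standard Gaussian, then $\PP(\mathcal B)\le4^kN^{-\epsilon^3k/16}$.
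\item[(ii)] If $\varrho=(1+\epsilon)\sqrt m$, $\beta^*$ is $b$ padded with zeros, and $U$ is a function of $(X,y)$, then $\PP(\mathcal B)\le(4/\epsilon)(2N^{-\epsilon^2/4}+e^{-\epsilon^2m/2})$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Fix $\epsilon\in(0,1/10)$, and suppose first that $T\le\log(1/\tau)$. We build $T+1$ layers, each hidden just below the interference created by the preceding one.

\emph{Step 1: the prior.} Take an allocation $a$ attaining $V_T$ and put $a'_{t,p}=(1-\epsilon)a_{t,p}+\epsilon/(T+1)$. Let $k_0=1$ and $x_0=h_0^2=\min_p(a'_{0,p}R_p)^{2/p}$. For $1\le t\le T$, let
\[
h_t^2=(1-7\epsilon)\chi_t\tau(1+x_{t-1}),\qquad k_t=\Big\lfloor\min_pa'_{t,p}R_ph_t^{-p}\Big\rfloor,\qquad x_t=k_th_t^2 .
\]
Then $\sum_tk_th_t^p\le R_p$ for each $p\in\I$. Hence $x_t\le D_0$ by \eqref{ball}, and $h_t^2\le2\tau D_0$ for $t\ge1$. By \eqref{sizes},
\begin{equation}\label{kbig}
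\min_{1\le t\le T}\frac{k_t}{T^2}\ge\frac1{T^2}\Big(\frac{\epsilon(2\tau)^{-q/2}}{T+1}-1\Big)\to\infty .
\end{equation}
Rounding therefore loses at most a factor $1-\epsilon$. It follows that $x_t\ge(1-9\epsilon)G_t(x_{t-1})$ and $x_t\ge(c/T)f(x_{t-1})$. Lemma~\ref{le:rec} gives
\begin{equation}\label{energy}
x_T\ge(1-9\epsilon)^{2/q}V_T,\qquad x_t\ge(c/T)^{2/q}D_t .
\end{equation}
By the second bound and \eqref{scale}, $k_t\le\kappa(h_t^2/\tau)\le CT^{2/q}n^{1-\chi_t}$ for $t\ge1$. Put $N_t=\lfloor n/((T+1)k_t)\rfloor$. Since $T\le\log n$,
\begin{equation}\label{Nbig}
\log N_t\ge(1-\epsilon)\chi_t\log n\qquad(1\le t\le T).
\end{equation}
Let $\beta^*$ consist of independent $(k_t,N_t,h_t)$-layers $b^0,\dots,b^T$ on disjoint sets of coordinates, padded with zeros. Then $\beta^*\in\Theta$.

\emph{Step 2: each pass uncovers at most one layer.} Put $U_{T+1}=\operatorname{span}(\hat\beta)$ and
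\[
\mathcal E_t=\{\dist(\beta^*,U_{t+1})^2\ge(1-\epsilon)x_t\},\qquad 0\le t\le T .
\]
The space $U_{t+1}$ is a function of $\mathcal T_t$. Let $U'_{t+1}$ be its image under restriction to the coordinates of layer $t$. Then $\dist(\beta^*,U_{t+1})\ge\dist(b^t,U'_{t+1})$.

The law of $y$ depends on $\beta^*$ only through its norm, which is constant under the prior. So $U_1$ is independent of $\beta^*$, and $\EE\|\Pi_{U_1'}b^0\|_2^2\le x_0/N_0$. Thus $\PP(\mathcal E_0^c)\le1/(\epsilon N_0)\to0$.

For $t\ge1$, apply Lemma~\ref{le:sim} with $s=1+(1-\epsilon)x_{t-1}$ and $M=1+D_0\le2n^{2/q}$. Take for $\mathcal A$ the set of transcripts for which $\mathcal E_t$ fails at the given $\beta^*$, and then average over the prior. By \eqref{Nbig},
\[
h_t^2\varrho^2\le\frac{2(1-7\epsilon)(1+\epsilon)^2}{1-\epsilon}\chi_t\log n\le2(1-3\epsilon)\log N_t .
\]
The coordinates of $\beta^*+Z/\varrho$ outside layer $t$ are independent randomness, and $\dim U'_{t+1}\le1+\log n$. Lemma~\ref{le:layer}(i) therefore yields
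\[
\PP(\mathcal E_{t-1}\cap\mathcal E_t^c)\le n^{CT^2}4^{k_t}N_t^{-\epsilon^3k_t/16}+2e^{-\epsilon^2m/2}.
\]
By \eqref{kbig} and \eqref{Nbig}, the first term is at most $1/n$. Summing over $t\le T\le\log m$ gives $\PP(\mathcal E_T)\to1$. On $\mathcal E_T$, \eqref{energy} shows that $\|\hat\beta-\beta^*\|_2^2\ge(1-\epsilon)(1-9\epsilon)^{2/q}V_T$.

\emph{Step 3: large $T$.} If $T>\log(1/\tau)$, then $V_T\sim V_\infty$. Use a single layer with $h^2=(1-7\epsilon)\tau\chi(1)$, $k=\lfloor\kappa(h^2/\tau)\rfloor$ and $N=\lfloor n/k\rfloor$. Then $\log N\ge(1-\epsilon)\chi(1)\log n$ and $kh^2\ge(1-8\epsilon)V_\infty$. By Lemma~\ref{le:layer}(ii), every estimator has squared error at least $(1-9\epsilon)V_\infty$ with probability tending to one. Taking $\epsilon$ small finishes the proof.
\end{proof}

\subsection{Algorithmic results}

As in \citet{WLZ} and \citet{Li}, write the regularizer as $\lambda\|\cdot\|_1+\Q_\lambda$ with $\Q_\lambda$ differentiable. We only need the vector $g=-\nabla\Q_\lambda(\beta)$ to satisfy
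\begin{equation}\label{pen}
|g_j|\le\lambda,\qquad g_j\beta_j\ge0,\qquad g_j=0\ \text{ if }\beta_j=0 .
\end{equation}
This holds for the Lasso, and for SCAD and MCP with any shape parameter. Let $S_\lambda$ be soft thresholding at level $\lambda$. Fix $\epsilon\in(0,1)$, start from $\beta^0=0$, and for $t\ge1$ compute
\begin{equation}\label{alg}
\begin{aligned}
\hat s_{t-1}&=2\loss(\beta^{t-1}),\qquad \lambda_t=(1+2\epsilon)\sqrt{\tau\hat s_{t-1}\,\big(\chi(\hat s_{t-1})\vee0\big)},\\
\beta^t&=S_{\lambda_t}\big(\beta^{t-1}-\nabla\loss(\beta^{t-1})-\nabla\Q_{\lambda_t}(\beta^{t-1})\big),
\end{aligned}
\end{equation}
with $\lambda_t=0$ if $\hat s_{t-1}=0$. Stop after iteration $t$ if $t=\min\{T,n\}$, or if $t\ge2$ and $\hat s_{t-1}>\hat s_{t-2}/2$. The output $\hat\beta$ is the projection of the last iterate onto the Euclidean ball of radius $\sqrt{D_0}$. Each iteration uses one pass. Thresholds proportional to the residual norm are familiar from message passing \citep{DMM}; see also \citet{Nd}.

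\begin{Theorem}\label{th:up}
Consider the model \eqref{model} under Assumption~\ref{as}, and suppose that \eqref{pen} holds. Uniformly in $T\in\{1,2,\dots,\infty\}$, the output of \eqref{alg} satisfies
\[
\sup_{\beta^*\in\Theta}\EE\|\hat\beta-\beta^*\|_2^2\le\big((1+3\epsilon)^{4/q}+o(1)\big)V_T .
\]
Together with Theorem~\ref{th:low}, this gives $\M_T\sim V_T$ uniformly in $T$.
\end{Theorem}

To control the dependence of the iterates on the data, we track their supports. Order the coordinates so that $|\beta_1^*|\ge|\beta_2^*|\ge\cdots$. A \emph{pattern} is a pair $(l,F)$ with $0\le l\le n$ and $F\subseteq[n]$. Its \emph{size} is $d=l+(|F|+1)\log n$. A vector $\beta$ \emph{fits} the pattern if it vanishes outside $[l]\cup F$ and $\beta_j\beta_j^*\ge0$ for all $j\notin F$. The next lemma is proved in the Appendix.

\begin{Lemma}\label{le:step}
For each $\beta^*\in\Theta$ there is an event of probability at least $1-12n^{-2-2/q}$ on which the following holds. Let $\beta$ be any vector that fits a pattern of size $d$, where
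\[
s:=1+\|\beta-\beta^*\|_2^2\le2D_0\qquad\text{and}\qquad d\le\kappa(s)\log n .
\]
Let $\hat s,\lambda,\beta^+$ be produced by one iteration of \eqref{alg} from $\beta$. Then $|\hat s/s-1|\le C\sqrt\nu$ and $\lambda^2\asymp\tau s$. Moreover, $\beta^+$ fits a pattern of size $d^+\le C_1(d+\kappa(s))$, and
\begin{equation}\label{onestep}
\|\beta^+-\beta^*\|_2\le\Big(\sum_j\min\{\beta_j^{*2},\lambda^2\}\Big)^{1/2}+C\lambda\sqrt{d^+/\log n}.
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{th:up}]
Outside the event of Lemma~\ref{le:step}, the squared error is at most $4D_0\le4n^{2/q}$. This contributes $O(n^{-2})=o(V_T)$ to the risk. We now work on the event. The final projection can only reduce the error.

Consider the iteration without stopping. Put $x_t=\|\beta^t-\beta^*\|_2^2$, $s_t=1+x_t$ and $\kappa_t=\kappa(s_{t-1})$. Let $t_0\ge0$ be the first index with $s_{t_0}<\nu^{-1/2}$.

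\emph{Step 1: the lemma applies at all iterations $t\le t_0+3$.} We argue by induction, writing $d_t$ for the size of the pattern of $\beta^t$. The lemma applies at $t=1$ with $d_0=\log n$. Whenever it applies at iteration $t$, \eqref{onestep} and \eqref{ball} give
\begin{equation}\label{crude}
x_t\le Cf(s_{t-1})\le C\nu s_{t-1}^\theta .
\end{equation}
Consequently $s_t\le2D_0$, and
\begin{equation}\label{drop}
s_t\le\min\{2\sqrt\nu\,s_{t-1},\,s_{t-1}^\theta\}\quad(t\le t_0),\qquad s_t\le1+C\sqrt\nu\quad(t>t_0).
\end{equation}
By \eqref{scale}, $\kappa_{t+1}\ge2C_1\kappa_t$ for $t\le t_0$, and $\kappa_{t+1}\ge\kappa_t/2$ for $t>t_0$. The ratio $\rho_t=d_t/\kappa_t$ thus satisfies
\[
\rho_1\le C_1\Big(1+\frac{\log n}{\kappa_1}\Big),\qquad \rho_{t+1}\le\frac{\rho_t}2+C_1\quad(t\le t_0),\qquad \rho_{t+1}\le2C_1\rho_t+C_1\quad(t>t_0).
\]
The last inequality is used at most twice. Hence, by \eqref{sizes},
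\begin{equation}\label{small}
d_t\le\omega\kappa_t\log n\quad(t\le t_0+3),\qquad \omega:=C\big(1/\log n+\tau^{q/2}\big).
\end{equation}
In particular $d_t\le\kappa_{t+1}\log n$, which continues the induction. From \eqref{drop} and \eqref{sizes} we also get $t_0\le C\log\log(1/\tau)$. So $(t_0+1)\omega\to0$.

By \eqref{drop}, the test $\hat s_{t-1}>\hat s_{t-2}/2$ fails for $t\le t_0+1$ and succeeds for $t=t_0+3$. If the algorithm stops at $t\in\{t_0+2,t_0+3\}$, then $s_{t-1}\to1$. In that case \eqref{onestep}, \eqref{ball} and \eqref{small} give
\[
x_t\le(1+o(1))f(\lambda_t^2/\tau)\le(1+3\epsilon)^2V_\infty\le(1+3\epsilon)^{4/q}V_T .
\]
It remains to treat the case in which it stops at $t=T\le t_0+1$.

\emph{Step 2: the errors define an allocation.} For $p\in\I$ let $\psi_p(z)=\min\{z^{2-p},z^{-p}\}$, so that $\psi_p(z)\le e^{-c|\log z|}$. By \eqref{drop}, $\lambda_{t+1}/\lambda_t\le C\nu^{1/4}$ for $t<T$. Thus, uniformly in $z>0$,
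\begin{equation}\label{unity}
\mathbf 1\{z>\nu^{-1/4}\lambda_1\}+\sum_{t=1}^T\psi_p(z/\lambda_t)\le1+o(1).
\end{equation}
Indeed, the gaps between the numbers $\log(z/\lambda_t)$ tend to infinity. All terms except the one nearest to zero therefore sum to $o(1)$. When the indicator equals one, that term is $o(1)$ too.

For $1\le t\le T$ define
\[
a_{0,p}=\frac1{R_p}\sum_{j:\,|\beta_j^*|>\nu^{-1/4}\lambda_1}|\beta_j^*|^p,\qquad
\bar a_{t,p}=\frac{\sum_j\min\{\beta_j^{*2},\lambda_t^2\}}{R_p\lambda_t^{2-p}},\qquad
a_{t,p}=\frac{x_t}{R_p\lambda_t^{2-p}} .
\]
Multiply \eqref{unity} at $z=|\beta_j^*|$ by $|\beta_j^*|^p/R_p$ and sum over $j$. This gives $a_{0,p}+\sum_{t\ge1}\bar a_{t,p}\le1+o(1)$. Since $\kappa_t\le CR_p\lambda_t^{-p}$, \eqref{onestep} and \eqref{small} give $\sqrt{a_{t,p}}\le\sqrt{\bar a_{t,p}}+C\sqrt\omega$. As $T\omega\to0$, the triangle inequality in $\R^{T+1}$ shows that $\sum_{t=0}^Ta_{t,p}\le1+o(1)$. After division by a common factor $1+o(1)$, the array $a$ is an allocation. Let $E_t$ and $G_t$ be attached to that allocation by \eqref{rec}.

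\emph{Step 3: comparison with the benchmark.} By \eqref{ball}, the entries of $\beta^*$ of size at most $\nu^{-1/4}\lambda_1$ contribute at most $f(C\nu^{-1/2}s_0)\le C\sqrt\nu\,s_0$ to $x_0$. The others contribute at most $(1+o(1))E_0$. So $1+x_0\le(1+o(1))(1+E_0)$.

By \eqref{crude} and Lemma~\ref{le:rec}(ii), $s_{t-1}\le C(1\vee D_{t-1})$. Hence $\chi(\hat s_{t-1})\le\chi_t+C/\log n$, and
\[
\lambda_t^2\le(1+o(1))(1+2\epsilon)^2\tau\chi_t(1+x_{t-1}).
\]
The definition of $a_{t,p}$ now gives $x_t\le(1+3\epsilon)^2G_t(x_{t-1})$. Lemma~\ref{le:rec}(i) yields $x_T\le(1+3\epsilon)^{4/q}V_T$, as required.
\end{proof}

\section{Consequences for the number of passes}\label{sec:cons}

We keep the model \eqref{model} and Assumption~\ref{as}. Let $T_*=\min\{T\ge1:D_{T-1}\le1\}$. The risk passes from divergent to optimal within four passes around $T_*$.

\begin{Corollary}\label{co:window}
We have $\M_{T_*}\asymp\nu$ and $\M_{T_*+1}\sim\M_\infty$. On the other hand, $\M_T\ge c$ for $1\le T\le T_*-2$, and $\M_T\ge c/\nu$ for $1\le T\le T_*-3$.
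\end{Corollary}

\begin{proof}
We have $D_{T_*}\le f(1)=\nu$. If $T\le T_*-2$, then $D_T>1$. If $T\le T_*-3$, then also $1<D_{T+1}\le\nu D_T$. Apply the two theorems and Lemma~\ref{le:rec}(iii).
\end{proof}

In particular, a starting point at bounded distance from $\beta^*$, of the kind presupposed in \citet[Theorem 2]{Li}, costs all but a bounded number of the necessary passes.

\begin{Corollary}\label{co:ball}
Let $\Theta=\B_q(R_q)$ with $0<q<2$. Then, uniformly in finite $T\ge1$,
\[
\M_T\asymp R_q\tau^\theta+R_q^{2/q}\tau^{\theta+\theta^2+\dots+\theta^T},\qquad\text{and}\qquad T_*=\Big\lceil\log_{1/\theta}\frac{\log(1/\tau)}{\log(1/\nu)}\Big\rceil .
\]
If $D_{T-1}\to\infty$, then
\begin{equation}\label{entropy}
\M_T\sim\Big(\prod_{t=0}^T\pi_t^{\pi_t}\Big)^{2/q}\Big(\prod_{t=1}^T\chi_t^{\theta^{T-t+1}}\Big)R_q^{2/q}\tau^{\theta+\dots+\theta^T},
\end{equation}
where $\pi_0=\theta^T$ and, for $t\ge1$, $\pi_t=(1-\theta)\theta^{T-t}$ and $\chi_t=1-(1-\theta^t)\log(1/\tau)/\log n$.
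\end{Corollary}

\begin{proof}
Solving $D_t=\nu D_{t-1}^\theta$ gives $D_t=R_q^{2/q}\tau^{\theta+\dots+\theta^t}=(\nu\tau^{-\theta^{t+1}})^{2/q}$ and $\kappa(D_{t-1})=\tau^{\theta^t-1}$. This gives the order of $\M_T$ and the formulas for $T_*$ and $\chi_t$.

If $1+x$ is replaced by $x$ in \eqref{rec}, then $E_T$ decreases to
\[
\Big(\prod_{t=0}^Ta_{t,q}^{\pi_t}\Big)^{2/q}\Big(\prod_{t=1}^T\chi_t^{\theta^{T-t+1}}\Big)D_T .
\]
Since $\pi$ is a probability vector, this is largest at $a_{t,q}=\pi_t$. Conversely, an optimal allocation has $\nu(1+E_{T-1})^\theta\ge E_T\ge c\nu D_{T-1}^\theta$, so $E_{T-1}\to\infty$. Since $E_t\le\nu(1+E_{t-1})$, it also has $E_0\ge\dots\ge E_{T-1}$. The replacement thus changes each step by a uniform factor $1+o(1)$. As in Lemma~\ref{le:rec}(i), it changes $E_T$ by such a factor.
\end{proof}

\begin{Remark}
(i) For fixed $T$, consistency is possible exactly when $m/\log n\gg R_q^{1/(\theta-\theta^{T+1})}$. For $q=1$, one, two and three passes need $m/\log n$ to dominate $R_1^4$, $R_1^{8/3}$ and $R_1^{16/7}$, respectively. No fixed number of passes reaches the statistical threshold $R_1^2$.

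(ii) Iterating the minimax denoising risk amounts to taking $a_{t,q}=1$ for all $t$, and it misses the first factor in \eqref{entropy}. For $q=1$ it overstates the risk by the factor $16^{1-2^{-T}}$. The least favourable vector divides its budget among $T+1$ scales according to the truncated geometric law $\pi$.
\end{Remark}

Finally we add the side constraint. The condition $r^2\tau\le1$ below is implied by the sample size condition of \citet[Theorem 2]{Li} for the Lasso, SCAD and MCP.

\begin{Corollary}\label{co:side}
Let $\Theta=\B_q(R_q)\cap\B_1(r)$ with $0<q\le1$ and $r^2\tau\le1$. Then
\[
\log_2\frac{\log(1/\tau)}{\log(1/\nu)}\le T_*\le\log_2\log(1/\tau)+3 .
\]
In particular, $T_*\sim\log_2\log(m/\log n)$ if $\nu\ge1/\log(1/\tau)$.
\end{Corollary}

\begin{proof}
Since $\nu_1\le1$, we have $D_0\le1/\tau$ and $D_t\le D_{t-1}^{1/2}$. So $D_t\le e$ at $t=\lceil\log_2\log(1/\tau)\rceil$, and then $D_{t+1}\le e\nu\le1$. Conversely, $D_0=\min_p\tau(\nu_p/\tau)^{2/p}\ge\nu^2/\tau$, and $f(s)\ge\nu\sqrt s$ for $s\ge1$. Hence $D_t\ge\nu^2\tau^{-2^{-t}}$ for $t\le T_*-1$. The lower bound follows from $D_{T_*-1}\le1$.
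\end{proof}

All hypotheses of the last statement hold, for example, when $n=m^2$ and $\nu_q=\nu_1=1/\log(1/\tau)$.

\section{Conclusion}\label{sec:concl}

For standard Gaussian design and noise, and under Assumption~\ref{as}, we determined the asymptotic minimax risk under soft sparsity for every number of passes. In this model the logarithmic iteration count given by linear convergence can be reduced to a doubly logarithmic one. No change of regularizer, decomposition or first-order scheme improves asymptotically on the resulting risk. The lower bound applies to every class of models that contains \eqref{model}. The matching upper bound uses the isotropy of the design, and we have not determined the answer for correlated designs or missing data.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{le:sim}}

Fix $\beta$ and put $K=2t$. We number the entries of the transcript from $0$ to $K$, entry $0$ being $y$.

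\emph{Step 1: conditional laws.} At a given moment, let $U\subseteq\R^n$ and $W\subseteq\R^m$ be the spans of the queries answered so far. Put
\[
\beta_\perp=\Pi_U^\perp\beta,\qquad \sigma=1+\|\beta_\perp\|_2^2,\qquad \zeta=\sigma^{-1}\Pi_W^\perp(y-X\Pi_U\beta).
\]
Each entry is a linear function of the Gaussian array $(X,\eta)$, chosen on the basis of earlier entries. The conditional law of $(X,\eta)$ can therefore be computed as if the queries were fixed. This is the conditioning technique of \citet{Bo} and \citet{BM}.

The matrix $\tilde X=\Pi_W^\perp X\Pi_U^\perp$ is constrained only by $\tilde X\beta_\perp+\Pi_W^\perp\eta=\sigma\zeta$. So its conditional mean is $\zeta\beta_\perp^\top$. Its rows, in an orthonormal basis of $W^\perp$, are independent with covariance $\Pi_U^\perp-\beta_\perp\beta_\perp^\top/\sigma$.

For a new query $u\perp U$, the part $\Pi_WXu$ of the answer is already known. With $a=\langle u,\beta\rangle$ and $\sigma'=\sigma-a^2$, the new part is
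\begin{equation}\label{right}
\Pi_W^\perp Xu=a\zeta+\sqrt{\sigma'/\sigma}\,g,\qquad g\sim N(0,\Pi_W^\perp).
\end{equation}
Afterwards $\sigma$ becomes $\sigma'$, and $\zeta$ becomes
\begin{equation}\label{incr}
\frac{\sigma\zeta-a\Pi_W^\perp Xu}{\sigma'}=\zeta-\frac{a}{\sqrt{\sigma\sigma'}}\,g,\qquad\text{where}\quad\frac{a^2}{\sigma\sigma'}=\frac1{\sigma'}-\frac1\sigma .
\end{equation}
For a new query $w\perp W$, put $\alpha=\langle w,\zeta\rangle$. The new part of the answer is
\begin{equation}\label{left}
\Pi_U^\perp X^\top w\sim N\big(\alpha\beta_\perp,\ \Pi_U^\perp-\beta_\perp\beta_\perp^\top/\sigma\big).
\end{equation}
Afterwards $\zeta$ becomes $\zeta-\alpha w$. We identify the transcript with $y$ and the new parts, written in measurably chosen orthonormal bases. Its density is the product of the conditional Gaussian densities.

\emph{Step 2: a martingale.} Let $\sigma_i$ and $\zeta_i$ be the values after entry $i$. Put $B_i=\zeta_i+\sum_l\alpha_lw_l$, where the sum is over the queries $w_l$ answered so far. Then $\|B_i\|_2^2=\|\zeta_i\|_2^2+\sum_l\alpha_l^2$, and $B_0\sim N(0,I_m/\sigma_0)$. A query $w$ leaves $B_i$ unchanged. By \eqref{incr}, $B_i-B_{i-1}$ is conditionally centred Gaussian with covariance at most $(1/\sigma_i-1/\sigma_{i-1})I_m$. The number $\sigma_i$ is determined before entry $i$ is received.

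Regard $B_0$ as increment $0$. Keep increment $i$ only if $\sigma_i\ge s$ and $\|B_j\|_2\le\varrho$ for all $j<i$. The conditional covariances of the kept increments have a sum $\Sigma\preceq I_m/s$. Add one more increment, with conditional law $N(0,I_m/s-\Sigma)$. The conditional covariances now sum to a deterministic matrix, so characteristic functions show that the total has law $N(0,I_m/s)$. By symmetry, the last increment does not decrease the norm with probability at least $1/2$. Gaussian concentration gives
\begin{equation}\label{max}
\PP_\beta\Big(\sigma_K\ge s,\ \max_i\|B_i\|_2>\varrho\Big)\le2\,\PP\big(\|N(0,I_m)\|_2>(1+\epsilon)\sqrt m\big)\le2e^{-\epsilon^2m/2}.
\end{equation}
Call a transcript \emph{good} for $\beta$ if $\max_i\|B_i\|_2\le\varrho$. Note that $\varrho\le2\sqrt m$.

\emph{Step 3: finitely many substitute laws.} If $0\prec\Sigma\preceq vI_d$ and $v'>v$, then the density of $N(\mu,\Sigma)$ is everywhere at most
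\begin{equation}\label{ratio}
\frac{(v')^{d/2}}{(\det\Sigma)^{1/2}}\exp\Big(\frac{\|\mu-\mu'\|_2^2}{2(v'-v)}\Big)
\end{equation}
times that of $N(\mu',v'I_d)$. This follows from the inequality $\|z-\mu'\|_2^2/v'\le\|z-\mu\|_2^2/v+\|\mu-\mu'\|_2^2/(v'-v)$. Along a good transcript we make the following substitutions.

The laws of $y$ and of \eqref{right} are isotropic, with variance $v\in[1/M,M]$. Replace $v$ by a power $v'$ of $1+1/n$ with $1+1/n\le v'/v\le(1+1/n)^2$. There are at most $5nM$ possible values. The mean is zero for $y$. For \eqref{right}, it has norm at most $2\sqrt{mM}$ and lies in $\Pi_W^\perp\operatorname{span}(y,XU)$. This space has dimension at most $K$ and is determined by the earlier entries, without knowledge of $\beta$. Replace the mean by the nearest point of an $(nM)^{-1/2}$-net of that ball, with at most $(5nM)^K$ points. The factor \eqref{ratio} is at most $e^{3/2}$.

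In \eqref{left}, round $\alpha$ towards zero to a multiple $\alpha'$ of $(nM)^{-1/2}$, and use the law $N(\alpha'\beta_\perp,(1+1/n)\Pi_U^\perp)$. There are at most $5nM$ possible values of $\alpha'$. The covariance in \eqref{left} has determinant $1/\sigma$ on $U^\perp$, so \eqref{ratio} is at most $e\sqrt M$. The vector $\alpha'=(\alpha'_1,\dots,\alpha'_t)$ has norm at most $\varrho$.

Thus each of the $K+1$ substitute laws is specified by one of at most $(5nM)^{K+1}$ labels. Each substitution costs a factor of at most $5nM$.

\emph{Step 4: the map.} Given $Y=\beta+Z/\varrho$, draw all labels independently and uniformly, and fail if $\|\alpha'\|_2>\varrho$. Otherwise put $Y_l=\alpha'_lY+Z_l$, where $(Z_1,\dots,Z_t)$ is a fresh centred Gaussian array with covariance
\[
\big((1+1/n)I_t-\alpha'\alpha'^\top/\varrho^2\big)\otimes I_n\succeq0 .
\]
Given the labels, the $Y_l$ are independent with laws $N(\alpha'_l\beta,(1+1/n)I_n)$. Run the estimator, using $\Pi_U^\perp Y_l$ as the new part of the answer to $w_l$. Draw the other entries from the laws specified by their labels. None of this uses $\beta$.

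The output density is the average, over the labels, of the products of the substitute densities. At a transcript that is good for $\beta$, retain only the labels found in Step 3. This shows that the density under $\PP_\beta$ is at most $(5nM)^{(K+1)(K+2)}$ times the density under $\mathbb Q_\beta$. Together with \eqref{max}, this proves the lemma. \qed

\subsection*{Proof of Lemma~\ref{le:layer}}

Let $J_i$ be the position of the nonzero entry in block $i$. Let $d_i$ be the sum of $\|\Pi_U\mathbf e_j\|_2^2$ over that block, so that $\sum_id_i=\dim U$. Let $L_i$ be the list of positions $j$ in the block with $\|\Pi_U\mathbf e_j\|_2^2>d_iN^{-\epsilon}$. Then $|L_i|\le N^\epsilon$. Call block $i$ a \emph{hit} if $J_i\in L_i$. If there are at most $\epsilon k/4$ hits, then
\[
\|\Pi_Ub\|_2\le h\sqrt{\epsilon k/4}+h\sum_i\sqrt{d_iN^{-\epsilon}}\le h\sqrt{\epsilon k/4}+h\sqrt{kN^{-\epsilon}\dim U}\le\sqrt\epsilon\,\|b\|_2 .
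\]
So $\mathcal B$ requires more than $\epsilon k/4$ hits.

(i) Consider one block. Let $\Lambda_j$ be the likelihood ratio of position $j$ against the law $\PP_0$ of an empty block. At the true position $J$, $\log\Lambda_J$ has law $N(A^2/2,A^2)$ with $A=h\varrho$. For any list $L$ of at most $N^\epsilon$ positions chosen from the observation,
\begin{equation}\label{list}
\PP(J\in L)\le\PP(\Lambda_J>N^{1-2\epsilon})+\frac{N^{1-2\epsilon}}N\sum_j\PP_0(j\in L)\le N^{-\epsilon^2/4}+N^{-\epsilon}\le2N^{-\epsilon^2/4}.
\end{equation}
Let $P_i$ be the largest posterior probability of such a list in block $i$. The $P_i$ are independent, and $\EE P_i\le2N^{-\epsilon^2/4}$ by \eqref{list}. The positions are independent given the whole observation. Hence any prescribed $j$ blocks are all hits with probability at most $(2N^{-\epsilon^2/4})^j$. Take $j=\lceil\epsilon k/4\rceil$ and sum over at most $2^k$ sets of blocks.

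(ii) Condition on the other blocks and subtract their contribution from $y$. Given $X$ and $J$, the variable $\log\Lambda_J$ again has law $N(A^2/2,A^2)$, now with $A=h\|X\mathbf e_J\|_2$. We have $A\le h\varrho$ outside an event of probability at most $e^{-\epsilon^2m/2}$. So \eqref{list} holds with this additional term. Apply Markov's inequality to the number of hits. \qed

\subsection*{Proof of Lemma~\ref{le:step}}

We use the following bounds \citep[Theorem II.13]{DS}. Let $G$ be an $a\times b$ standard Gaussian matrix. Its largest singular value exceeds $\sqrt a+\sqrt b+\sqrt{2z}$ with probability at most $e^{-z}$. If $a\ge b$, its smallest singular value is below $\sqrt a-\sqrt b-\sqrt{2z}$ with probability at most $e^{-z}$.

\emph{Step 1: the event.} Put $\bar X=[X,\eta]$, $\hat\Sigma=\bar X^\top\bar X/m$ and $v=(\beta^*-\beta,1)$. Then $\|v\|_2^2=s$ and $\|\bar Xv\|_2^2=m\hat s$. The vector
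\[
\xi=\beta-\nabla\loss(\beta)-\beta^*
\]
consists of the first $n$ coordinates of $(\hat\Sigma-I)v$.

Fix a pattern of size $d\le m$ and put $A=[l]\cup F$. Let $\mathcal V$ be the span of $(\beta^*,1)$ and the $\mathbf e_j$ with $j\in A$. It has dimension at most $d$, and it contains $v$ whenever $\beta$ vanishes outside $A$. Let $C_0=2+2/q$. The singular value bounds for $\bar X$ on $\mathcal V$, with $z=C_0d$, give $\|\Pi_{\mathcal V}(\hat\Sigma-I)\Pi_{\mathcal V}\|\le C\sqrt{d/m}$. Hence
\begin{equation}\label{inside}
|\hat s/s-1|\le C\sqrt{d/m},\qquad \|\xi_A\|_2\le C\sqrt{ds/m}.
\end{equation}

Let the columns of $O$ be an orthonormal basis of $\bar X\mathcal V$, and let $J\subseteq[n]$ be nonempty. The matrix $\bar X\Pi_{\mathcal V}^\perp$ is independent of $O$. So the rows of $\Pi_{\mathcal V}^\perp\bar X^\top O$ indexed by $J$ form a matrix with independent centred Gaussian columns of covariance at most the identity. Apply the bound on the largest singular value with $z=|J|\log(e^2n/|J|)+C_0d$. Since $(\hat\Sigma-I)v=\Pi_{\mathcal V}(\hat\Sigma-I)v+\Pi_{\mathcal V}^\perp\hat\Sigma v$, we obtain
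\begin{equation}\label{outside}
\|\xi_J\|_2\le\sqrt{\hat s|J|/m}\,\Big(1+\sqrt{2\log(e^2n/|J|)}\Big)+C\sqrt{ds/m}.
\end{equation}
There are at most $(en/j)^j$ sets $J$ of size $j$, and the sum of $e^{-C_0d}$ over all patterns is at most $4n^{-C_0}$. Therefore, with probability at least $1-12n^{-C_0}$, \eqref{inside} and \eqref{outside} hold for all patterns with $d\le m$, all $\beta$ vanishing outside $A$, and all $J$. This is the event of the lemma.

\emph{Step 2: the new pattern.} Under the hypotheses, $d/m\le\kappa(1)\log n/m=\nu/2$. Thus $|\hat s/s-1|\le C\sqrt\nu$ and $c_0/2\le\chi(\hat s)\le1$. Put $\bar\lambda=\lambda/(1+2\epsilon)$, so that
\[
\bar\lambda^2=\frac{2\hat s}m\log\frac n{\kappa(\hat s)}\asymp\tau s .
\]
Let $J=\{j:|\xi_j|>(1+\epsilon)\bar\lambda\}$. If $|J|>\kappa(\hat s)/\log n$, then $\log(e^2n/|J|)\le(1+o(1))\log(n/\kappa(\hat s))$. In that case \eqref{outside} gives
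\[
(1+\epsilon)\bar\lambda\sqrt{|J|}\le(1+o(1))\bar\lambda\sqrt{|J|}+C\bar\lambda\sqrt{d/\log n}.
\]
In either case, $|J|\log n\le C(d+\kappa(s))$. Define
\[
F^+=F\cup J,\qquad l^+=l\vee\#\{j:|\beta_j^*|>\epsilon\bar\lambda\},\qquad A^+=[l^+]\cup F^+ .
\]
By \eqref{ball} and \eqref{scale}, this pattern has size $d^+\le C_1(d+\kappa(s))\le m$.

With $g$ as in \eqref{pen}, we have $\beta_j^+=S_\lambda(\beta_j^*+g_j+\xi_j)$. If $j\notin A^+$, then $g_j=0$ and $|\beta_j^*|+|\xi_j|\le\lambda$, so $\beta_j^+=0$. If $j\notin F^+$, then $g_j\beta_j^*\ge0$ and $|\xi_j|\le\lambda$, so $\beta_j^+\beta_j^*\ge0$. Hence $\beta^+$ fits $(l^+,F^+)$.

\emph{Step 3: the error.} Put $\tilde\beta=S_\lambda(\beta^*+g)$, which also vanishes outside $A^+$. Soft thresholding is $1$-Lipschitz, so \eqref{inside} for the new pattern gives
\[
\|\beta^+-\tilde\beta\|_2\le\|\xi_{A^+}\|_2\le C\lambda\sqrt{d^+/\log n}.
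\]
For $j\notin F$, the relations $g_j\beta_j^*\ge0$ and $|g_j|\le\lambda$ imply $|\tilde\beta_j-\beta_j^*|\le\min\{|\beta_j^*|,\lambda\}$. For $j\in F$ we have $|\tilde\beta_j-\beta_j^*|\le2\lambda$, and $|F|\le d^+/\log n$. The triangle inequality gives \eqref{onestep}. \qed

\end{document}
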